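\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\mc}{\mathcal}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Discrete Degraded Many-Broadcast Channels:\\ A Capacity Criterion and the Cost of Many Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Chen and Guo gave a sufficient condition for the superposition formula to be the message length capacity of a discrete memoryless degraded many-broadcast channel. Imposed on every user, their condition allows only $o(\sqrt n)$ users at blocklength $n$. This paper replaces it by a necessary and sufficient condition. For a fixed input alphabet and any number of users, a sequence of boundary points of the superposition region gives the capacity if and only if $n$ times the capacity of the weakest user being served tends to infinity. At relative distance $\delta$ from the boundary, the error exponent is at least a constant times $\delta^3$ times that capacity, and the cube cannot be improved in general. For smoothly degraded channels, which include binary symmetric channels with crossover probabilities bounded away from $0$ and $1/2$, the excess blocklength is determined within constant factors for every number of users and every message length vector. This last result requires a large total message length and a per-user error probability at most its inverse seventh power.
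\end{abstract}

\section{Introduction}
The capacity region of a degraded broadcast channel with a fixed number of users was found by Cover, Bergmans and Gallager \cite{Cover,Bergmans,Gallager}. When the number of users $k_n$ grows with the blocklength $n$, a user may receive only a few bits, and its own layer of a superposition code is then too short to be reliable. It is therefore not clear when the classical formula survives, or how much is lost at finite $n$.

Chen, Chen and Guo \cite{CCG} introduced this many-broadcast model. Their main theorem shows that $nI(U_j;Y_j|U_{j+1})$ is a message length capacity of a discrete memoryless channel if a second derivative of Gallager's function is bounded and
\begin{align}\label{eq:old}
n\delta I(U_j;Y_j|U_{j+1})^2-\log k_n\to\infty\quad\text{for all }\delta>0.
\end{align}
The rates have a bounded sum, so imposing \eqref{eq:old} on all users forces $k_n^2\log k_n=o(n)$. By grouping users, they also reach $k_n=O(n)$ for Gaussian channels with uniform power allocation and slowly varying noise levels.

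Later many-user work includes the many-access channel \cite{MAC} and noiseless downlink random access \cite{Liao}. Refined results for broadcast channels mostly concern two users. They include achievable error exponents \cite{KM}, strong converses \cite{AGK,Oohama}, and the converse of Liu, van Handel and Verd\'u \cite{LHV}, whose $O(\sqrt n)$ correction lies outside the capacity region. Tan \cite{Tan} recently found the exact second-order region of the two-user Gaussian channel along the curved part of its boundary. These results do not say how the gap to capacity depends on a growing number of users.

This paper makes two contributions. First, for a fixed input alphabet, it removes both hypotheses of the main theorem of \cite{CCG} and gives the exact condition under which the formula holds. Second, for smoothly degraded channels and polynomially small or smaller error probability, it determines the order of the gap to capacity for each message length vector of large total length. No code beats the best grouping of users into layers by more than a constant factor in this gap. For many evenly spread users with equal message lengths, the gap is of order $n^{2/3}\log^{1/3}(1/\epsilon)$ when $\log(1/\epsilon)$ is at most the total message length.

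The achievability proof develops the grouping idea of \cite{CCG} within Gallager's random coding analysis. The main new step is the converse. It bounds the slack in Gallager's single-letterization from below by the dual total correlation \cite{Han,Austin} of the outputs, and shows that reliable decoding forces this correlation to be large. The second part uses a change of channel, as in the sphere-packing bound \cite{Har}, but the change depends on the code and on the past outputs of a weaker receiver. Following an information measure along a noise semigroup is also central to \cite{Tan}.

Section~\ref{sec:def} sets up the model, Section~\ref{sec:main} states the results and works out an example, and Section~\ref{sec:end} lists what remains open. The remaining proofs are in the Appendix.

\section{Notations and Definitions}\label{sec:def}
Logarithms are natural. As in \cite{CCG}, messages consist of whole bits. Thus a message length $b_j$ is a multiple of $\log2$, and floors and ceilings of message lengths round to such multiples. Write $|b|=\sum_jb_j$ and $x_+=\max\{x,0\}$.

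The channel is memoryless and has no feedback. Its input alphabet has at most $q$ letters, and its output alphabets are finite but otherwise arbitrary. Only the marginal channels matter, so we take $X-Y_1-\dots-Y_k$ to be a Markov chain. Let $\sC_j$ be the capacity of the channel to user $j$, and put
\[
\sC(b)=\min\{\sC_j:b_j>0\},\qquad \sC(0)=\infty .
\]

\begin{definition}
An $(n,b,\epsilon)$ code maps independent uniform messages $W_1,\dots,W_k$, where $W_j$ takes $e^{b_j}$ values, to a codeword $X^n$. It has decoders $g_j$ with $\max_jP[g_j(Y_j^n)\ne W_j]\le\epsilon$.
\end{definition}

The classical capacity region $\mc R$ \cite{Bergmans,Gallager} is the compact convex set of nonnegative vectors $R$ such that
\[
R_j\le I(U_j;Y_j|U_{j+1}),\qquad j=1,\dots,k,
\]
for some Markov chain $U_k-\dots-U_2-X-Y_1-\dots-Y_k$, with $U_1=X$ and $U_{k+1}$ constant. Call $R\in\mc R$ a \emph{boundary point} if $\lambda R\notin\mc R$ for all $\lambda>1$. In a many-broadcast channel, $k=k_n$ and the channel may depend on $n$, while $q$ is fixed.

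\begin{definition}[Message length capacity \cite{CCG}]
An array of message lengths $b^{(n)}$ is achievable if there are $(n,b^{(n)},\epsilon_n)$ codes with $\epsilon_n\to0$. An array $C_j(n)$ is a message length capacity if, for every $\delta\in(0,1)$, the array $\lfloor(1-\delta)C_j(n)\rfloor$ is achievable and the array $\lceil(1+\delta)C_j(n)\rceil$ is not.
\end{definition}

The sharper results concern the following class.

\begin{definition}[Smoothly degraded channel]\label{def:smooth}
Fix $\mu\in(0,1]$ and a channel $P_0$ with finite output alphabet $\mc Y$, positive entries and positive capacity. Let $Y(0)$ be the output of $P_0$. Let $Y(t)$ evolve as a continuous-time Markov chain on $\mc Y$ whose jump rates between distinct states are piecewise continuous in $t$ and lie in $[\mu,1/\mu]$. The broadcast channel is smoothly degraded if $Y_j=Y(t_j)$ for some $0\le t_1\le\dots\le t_k\le1$.
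\end{definition}

For example, binary symmetric channels with crossover probabilities in a fixed closed subinterval of $(0,1/2)$ are smoothly degraded, with the same $P_0$ and $\mu$ however many users there are.

The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $q$ in statements about general channels, and only on $(P_0,\mu)$ in statements about smoothly degraded channels. We write $x\asymp y$ for $cy\le x\le Ky$.

\section{Main Results}\label{sec:main}
\subsection{Discrete Memoryless Channels}
\begin{theorem}\label{thm:cap}
Consider any discrete memoryless degraded many-broadcast channel with at most $q$ inputs, and any sequence $k_n$. For each $n$, let $R^{(n)}$ be a boundary point of the region $\mc R$ of the $n$th channel. Then $C_j(n)=nR^{(n)}_j$ is a message length capacity if and only if
\begin{align}\label{eq:new}
n\,\sC\big(\lfloor(1-\delta)nR^{(n)}\rfloor\big)\to\infty\quad\text{for every }\delta\in(0,1).
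\end{align}
In particular, it is a message length capacity whenever $n\sC_{k_n}\to\infty$.
\end{theorem}

Condition \eqref{eq:old} for the single user $j=k_n$ already implies $n\sC_{k_n}\to\infty$. The restriction to boundary points is needed for the non-achievability half of the definition. Theorem~\ref{thm:cap} follows from bounds that hold at every blocklength.

\begin{theorem}\label{thm:bounds}
Consider a discrete memoryless degraded broadcast channel with at most $q$ inputs and any number of users, and let $b\ne0$.
\begin{enumerate}
\item[(a)] If $\delta\in(0,1)$ and $b\in(1-\delta)n\mc R$, there is an $(n,b,\epsilon)$ code with
\begin{align}\label{eq:cubic}
\epsilon\le\frac K\delta\exp\Big\{-\frac{\delta^3n\,\sC(b)}{K}\Big\}.
\end{align}
\item[(b)] Every $(n,b,\epsilon)$ code has $\epsilon\ge\frac14(1-2\sC(b))_+^{2n}$. If $\epsilon<1/9$, then also $(1-3\sqrt\epsilon)b\in n\mc R$.
\end{enumerate}
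\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cap}]
Under \eqref{eq:new}, part (a) shows that $\lfloor(1-\delta)nR^{(n)}\rfloor$ is achievable. If \eqref{eq:new} fails for some $\delta$, the first bound in (b) keeps the error probability away from zero along a subsequence. Finally, an $(n,\lceil(1+\delta)nR^{(n)}\rceil,\epsilon)$ code with $\epsilon<1/9$ gives $(1-3\sqrt\epsilon)(1+\delta)R^{(n)}\in\mc R$. For a boundary point this keeps $\epsilon$ away from zero.
\end{IEEEproof}

\subsection{The Gap to Capacity of Smoothly Degraded Channels}
Let $n^*(b,\epsilon)$ be the least $n$ for which an $(n,b,\epsilon)$ code exists. The blocklength predicted by the capacity region is
\[
N(b)=\min\{x\ge0:b\in x\mc R\}.
\]
For a group $G$ of consecutive users, let $B_G=\sum_{j\in G}b_j$ and $h_G=\max_{j\in G}t_j-\min_{j\in G}t_j$. Define
\begin{align}\label{eq:Psi}
\Psi(b,\ell)=\min\sum_G\Big(h_GB_G+\sqrt{\ell B_G}\Big),
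\end{align}
where the minimum is over partitions of the users into such groups. The first term is the cost of serving a group at the quality of its weakest member. The second is the cost of making its layer reliable.

\begin{theorem}\label{thm:gap}
For every smoothly degraded channel, every $b$ with $|b|\ge K$, and every $\epsilon=e^{-\ell}\le|b|^{-7}$,
\begin{align}\label{eq:gap}
n^*(b,\epsilon)-N(b)\asymp\Psi(b,\ell)+\ell .
\end{align}
The constants do not depend on the number of users, their positions $t_j$, the message lengths, or $\epsilon$.
\end{theorem}

The lower bound holds for all codes, layered or not. As an example, take $r\in(0,1/2]$ and put $\gamma=\log2/\log(1/r)\in(0,1]$. Place $k=2^m$ users at the points
\begin{align}\label{eq:cantor}
(1-r)\sum_{i=1}^m\omega_ir^{i-1},\qquad \omega\in\{0,1\}^m .
\end{align}
For $r=1/2$ these are evenly spaced. Otherwise they approximate a Cantor set of dimension $\gamma$.

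\begin{corollary}\label{cor}
On a smoothly degraded channel with users at \eqref{eq:cantor}, suppose that all message lengths are equal, $|b|\ge K$, and $7\log|b|\le\ell\le|b|$. Then, with constants depending also on $r$,
\[
n^*(b,e^{-\ell})-N(b)\asymp\min\Big\{\sqrt{k\ell|b|},\ |b|^{\frac{1+\gamma}{2+\gamma}}\,\ell^{\frac1{2+\gamma}}\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
Since $\Psi\ge\sqrt{\ell|b|}\ge\ell$, it suffices to estimate $\Psi$. Put $y=(\ell/|b|)^{1/(2+\gamma)}$. Singleton groups cost $\sqrt{k\ell/|b|}$ per unit of message length. A larger group containing a fraction $x$ of the users has $h_G\ge cx^{1/\gamma}$. To see this for $r<1/2$, let $i$ be the first digit in which its end points differ; then $x\le2^{1-i}$ and $h_G\ge(1-2r)r^{i-1}$. For $r=1/2$ we have $h_G\ge x/2$. The cost of such a group per unit length is at least $cx^{1/\gamma}+(y^{2+\gamma}/x)^{1/2}\ge cy$. This proves the lower bound.

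For the upper bound, singletons give $\sqrt{k\ell|b|}$. Let $i\ge0$ be least with $r^i\le y$, so that $2^i\le2y^{-\gamma}$. Grouping users by their first $\min\{i,m\}$ digits costs at most $|b|y+\sqrt{2^i\ell|b|}\le3|b|y$.
\end{IEEEproof}

Here $N(b)\asymp|b|$, so every power of the blocklength in $(1/2,2/3]$ occurs. For evenly spaced users, the gap grows like $\sqrt k$ until $k\asymp(|b|/\ell)^{1/3}$ and then saturates. With one bit per user and $\epsilon=|b|^{-7}$, it is of order $k^{2/3}(\log k)^{1/3}$.

The example also shows that the cube in \eqref{eq:cubic} is optimal. Take $r=1/2$, $k\ge1/\delta$, $\delta$ small and $|b|$ large, and suppose that $n-N(b)\le2\delta n$. Then Theorem~\ref{thm:gap} and Corollary~\ref{cor} show that every $(n,b,\epsilon)$ code has $\log(1/\epsilon)\le\max\{7\log|b|,\,K\delta^3n\}$.

\section{Concluding Remarks}\label{sec:end}
With a fixed input alphabet, the number of users places no restriction on the superposition formula. It affects the speed of convergence, which Theorem~\ref{thm:gap} determines up to constant factors. Sharp constants remain open, as do the cases $\epsilon>|b|^{-7}$ and channels outside Definition~\ref{def:smooth}, such as erasure channels. The Gaussian model of \cite{CCG} is not treated here.

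\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\subsection{Preliminaries}
Let $d(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$, and let $d_j$ be the largest value of $d$ between two rows of $P_{Y_j|X}$. By data processing, $d_j$ is nonincreasing in $j$. We use the $f$-divergence $D_f(p\|p')=\sum_yp'f(p/p')$ of the convex function
\[
f(x)=x^{3/2}-\tfrac32x+\tfrac12=(\sqrt x-1)^2(\sqrt x+\tfrac12).
\]
Since $\log x\le2(\sqrt x-1)$, we have $D\le2D_f$. The symbol $\imath$ denotes an information density.

\begin{lemma}\label{lem:hell}
(a) If $X$ is uniform on two inputs attaining $d_j$, then $\E e^{-\rho\imath(X;Y_j)}\le e^{-\rho d_j/4}$ for $0\le\rho\le1/2$.

(b) For any Markov chain $A_L-\dots-A_0-X-Y_j$,
\[
\sum_{l=1}^L\E D_f(P_{Y_j|A_{l-1}}\|P_{Y_j|A_l})\le6q^2d_j .
\]

(c) $d_j/4\le\sC_j\le12q^2d_j$.
\end{lemma}
\begin{IEEEproof}
(a) Let $p,p'$ be the two rows and $w$ their average. The triangle inequality for $\sqrt d$ gives $\E e^{-\imath/2}=1-\frac14[d(p,w)+d(p',w)]\le1-d_j/8$. Jensen's inequality gives the other values of $\rho$.

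(b) Fix $y$ and let $p_l=P(Y_j=y|A_l)$. Let $\overline p$ and $\underline p$ be the largest and smallest values of $P_{Y_j|X}(y|x)$ over $x$. Since $\E[p_{l-1}|A_l]=p_l$,
\[
\E\,p_lf(p_{l-1}/p_l)\le\tfrac32\sqrt{\overline p}\;\E\frac{(\sqrt{p_{l-1}}-\sqrt{p_l})^2}{\sqrt{p_l}}
=3\sqrt{\overline p}\,\big(\E\sqrt{p_l}-\E\sqrt{p_{l-1}}\big).
\]
The sum over $l$ is at most $3S$, where $S=\sqrt{\overline p}\,(\sqrt{\E p_0}-\E\sqrt{p_0})$. If $\underline p\ge\overline p/4$, then $\sqrt{\E p_0}+\E\sqrt{p_0}\ge\sqrt{\overline p}$, so $S\le\operatorname{Var}\sqrt{p_0}$. Otherwise use $S\le\overline p$. In both cases $S\le4(\sqrt{\overline p}-\sqrt{\underline p})^2$. The sum of these squares over $y$ is at most $\binom q2d_j$.

(c) The lower bound follows from (a) and Jensen's inequality. For the upper bound use $D\le2D_f$ and (b), with $L=1$, $A_0=X$ and $A_1$ constant.
\end{IEEEproof}

For a smoothly degraded channel, extend the chain to $t\in[1,2]$ with unit jump rates, and set $Y(t)=Y(0)$ for $t<0$. All entries of $P_{Y(t)|X}$, $t\le2$, are at least a positive constant.

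\begin{lemma}\label{lem:contract}
Let $s<u\le2$, and let $(A,A')-X-Y(s)-Y(u)$ be a Markov chain. Then
\[
I(A;Y(u)|A')\ge e^{-K(u-s)}I(A;Y(s)|A').
\]
If $s\ge0$, then also $I(A;Y(u)|A')\le e^{-\mu(u-s)}I(A;Y(s)|A')$.
\end{lemma}
\begin{IEEEproof}
Let $p,p'$ be the laws of $Y(t)$ under two input distributions, and put $v=p-p'$ and $w_\lambda=p'+\lambda v$. Then
\[
D(p\|p')=\int_0^1(1-\lambda)\sum_y\frac{v(y)^2}{w_\lambda(y)}\,d\lambda .
\]
The jump rates are bounded and $w_\lambda\ge c$. Hence the $t$-derivative of the inner sum is at most $K$ times that sum in absolute value. This gives the first claim.

For the second, realize the chain so that it is reset to a uniform state at the times of a Poisson process of rate $\mu$. Reveal whether a reset occurred in $(s,u]$. If it did, $Y(u)$ carries no information. If not, apply data processing.
\end{IEEEproof}

In particular, $\sC_k\ge c$ and $d_k\ge c$ for smoothly degraded channels. Time sharing and the sum-rate bound then give $N(b)\asymp|b|$.

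We also need two ways of transferring rate within $\mc R$. Replacing $U_{j+1}$ by $U_{j+2}$ moves all of $R_{j+1}$ to user $j$ without loss. Replacing $U_{j+1}$ by $U_j$ adds $I(U_j;Y_{j+1}|U_{j+1})$ to the bound on $R_{j+1}$ at the expense of $R_j$. The other coordinates are unchanged. Convexity and Lemma~\ref{lem:contract} now give the following rule for smoothly degraded channels.

\smallskip
\noindent\emph{Transfer rule.} Any part of a user's rate may be moved to a stronger user without loss. It may be moved from user $i$ to a weaker user $j$ after multiplication by $e^{-K(t_j-t_i)}$.

\subsection{Converse}
\subsubsection{Proof of Theorem~\ref{thm:bounds}(b)}
Let $b_j>0$. Reveal to user $j$ all message bits except one of its own. It must then distinguish two equally likely product laws $p,p'$, so
\begin{align}\label{eq:two}
\epsilon\ge\tfrac14\min_{p,p'}\Big(\sum\sqrt{pp'}\Big)^2\ge\tfrac14(1-d_j/2)^{2n}.
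\end{align}
Lemma~\ref{lem:hell}(c) gives the first claim.

Next we follow Gallager \cite{Gallager}, but keep the slack. Let $V_j=(W_j,\dots,W_k)$, let $V_{k+1}$ be constant, and let $Y_{k+1}$ be any degraded version of $Y_k$. With $Q$ uniform on $\{1,\dots,n\}$, put
\[
U_j=(Q,V_j,Y_{j,<Q},\dots,Y_{k+1,<Q}),\qquad j=1,\dots,k+1.
\]
These variables are nested, and the chain rule gives
\[
nI(U_j;Y_{j,Q}|U_{j+1})=I(W_j;Y_j^n|V_{j+1})+\sigma_j,\qquad
\sigma_j=\sum_iI(Y_{j,i};Y_{j,<i}|Y_{j+1,<i},V_{j+1}).
\]
Replacing $U_1$ by $X_Q$ and $U_{k+1}$ by a constant does not decrease the left sides. The binary entropy of $x$ is at most $2\sqrt x\log2$. Thus, by Fano's inequality, an estimate of $W_j$ with error probability at most $x$ leaves equivocation at most $3\sqrt x\,b_j$. For $\epsilon<1/9$ we conclude that
\begin{align}\label{eq:slack}
(1-3\sqrt\epsilon)b+\sigma\in n\mc R .
\end{align}
Since $\sigma\ge0$, the second claim follows.\hfill$\blacksquare$

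\subsubsection{Slack and dual total correlation}
In the rest of this subsection, fix an $(n,b,e^{-\ell})$ code for a smoothly degraded channel. The subscripts $i$ and $l$ now denote channel uses. For a function $V$ of the messages and $s<u\le2$, define
\begin{align*}
\Lambda(s|V)&=\sum_iI\big(Y_i(s);Y_{>i}(s)\,\big|\,Y_{<i}(s),V\big),\\
\Gamma(s,u|V)&=\sum_iI\big(Y_i(s);Y_{<i}(s)\,\big|\,Y_{<i}(u),V\big).
\end{align*}
The first quantity is the dual total correlation of $Y^n(s)$ given $V$.

\begin{lemma}\label{lem:dtc}
Let $V,W$ be functions of the messages, and put $h=u-s$. Part (a) holds for all $s<u\le2$, and parts (b) and (c) hold when also $s\ge0$.
\begin{enumerate}
\item[(a)] $\Gamma(s,u|V)\le(e^{Kh}-1)\Lambda(s|V)$.
\item[(b)] $\Gamma(s,u|V)\ge\mu\int_s^u\Lambda(t|V)\,dt$.
\item[(c)] $H(W|Y^n(u),V)\ge(1-e^{-\mu h})\big(H(W|V)-\Lambda(s|V)\big)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
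Write $Y=Y(s)$ and $Z=Y(u)$. Expand each term of $\Gamma$ by the chain rule, starting with $Y_{i-1}$. A symbol $Z_l$ may be dropped from a conditioning that contains $Y_l$. Therefore
\begin{align}\label{eq:swap}
\Gamma=\sum_{l<i}I(Y_i;Y_l|Y_{l+1}^{i-1},Z_{\le l},V)=\sum_lI(Y_l;Y_{>l}|Z_{\le l},V)=\Xi-\Xi',
\end{align}
where $\Xi=\sum_lI(Y_{>l};Y_l|Z_{<l},V)$ and $\Xi'=\sum_lI(Y_{>l};Z_l|Z_{<l},V)$. There is no feedback, so Lemma~\ref{lem:contract} applies to each pair of terms.

(a) Lemma~\ref{lem:contract} gives $\Gamma\le(1-e^{-Kh})\Xi$. Also
\[
\Xi\le\sum_lI(Y_{<l},Y_{>l};Y_l|Z_{<l},V)=\Gamma+\Lambda(s|V).
\]
These two bounds give (a).

(b) Lemma~\ref{lem:contract} and data processing give $\Gamma\ge(e^{\mu h}-1)\Xi'\ge\mu h\Lambda(u|V)$. For $s<t<u$, the chain rule and data processing give $\Gamma(s,u|V)\ge\Gamma(s,t|V)+\Gamma(t,u|V)$. Subdivide $[s,u]$ and use the continuity of $\Lambda(t|V)$ in $t$.

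(c) Put $\theta=1-e^{-\mu h}$. Replace $Z_l$ by $Y_l$ one position at a time, as in the theory of less noisy channels \cite{KorMar}. Lemma~\ref{lem:contract} gives
\begin{align*}
I(W;Y^n|V)-I(W;Z^n|V)&\ge\theta\sum_lI(W;Y_l|Y_{<l},Z_{>l},V)\\
&\ge\theta\sum_l\big[I(W;Y_l|Y_{<l},V)-I(Z_{>l};Y_l|Y_{<l},V)\big]\\
&\ge\theta\big[I(W;Y^n|V)-\Lambda(s|V)\big].
\end{align*}
Hence $I(W;Z^n|V)\le(1-\theta)H(W|V)+\theta\Lambda(s|V)$, which is (c).
\end{IEEEproof}

Let $V(t)=(W_j:t_j\ge t)$ and $\Lambda(t)=\Lambda(t|V(t))$. For $t\le t_1$, the variable $V(t)$ determines the codeword, so $\Lambda(t)=0$. Choose $t_{k+1}=2$ and $Y_{k+1}=Y(2)$ in \eqref{eq:slack}. Then $\sigma_j=\Gamma(t_j,t_{j+1}|V_{j+1})$, and Lemma~\ref{lem:dtc}(b) yields
\begin{align}\label{eq:int}
|\sigma|\ge\mu\int_{-\infty}^2\Lambda(t)\,dt .
\end{align}

\subsubsection{Reliability forces correlation}
Let $\beta$ be the measure that puts mass $b_j$ at $t_j$ for each $j$.

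\begin{lemma}\label{lem:window}
There are constants $h_0\le1/8$ and $c_1\le1$ with the following property. Let $|b|\ge K$ and $\ell\ge7\log|b|$. Suppose that $0\le u\le3/2$, that $h=u-s$ lies in $[|b|^{-1/2},2h_0]$, and that $B=\beta([s,u))$ satisfies $h^2B\le c_1\ell$. Then
\[
B\le K\big(\Lambda(s)+\Lambda(u)\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $V=V(u)$ and $W=(W_j:s\le t_j<u)$, so that $(V,W)=V(s)$ and $H(W|V)=B$. Write $Y=Y(s)$ and $Z=Y(u+h)$, and let $T$ be the transition matrix from $Y$ to $Z$. Its off-diagonal entries are at most $Kh$. We construct a modified output $\tilde Y^n$ that adds little information about $W$ to $(Z^n,V)$, but from which $W$ can still be decoded.

\emph{Construction.} Let $\pi_i$ be the law of $Y_i$ given $(Z_{\le i},V,W)$, and $\pi_i'$ its law given $(Z_{\le i},V)$. Let $\kappa_i$ be the kernel of a maximal coupling that carries $\pi_i$ to $\pi_i'$. It is a function of $(Z_{\le i},V,W)$. Draw $\tilde Y_i$ from $\kappa_i(\cdot|Y_i)$, using fresh randomness for each $i$.

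\emph{The modified output adds little information.} Given $(Z_{\le i},V,W)$, the law of $\tilde Y_i$ is $\pi_i'$, which does not depend on $W$. Thus $H(\tilde Y^n|Z^n,V)\le\sum_iH(\tilde Y_i|Z_{\le i},V,W)$. Expanding $H(\tilde Y^n|Z^n,V,W)$ backwards gives
\begin{align}
I(W;\tilde Y^n|Z^n,V)&\le\sum_iI(\tilde Y_i;\tilde Y_{>i},Z_{>i}|Z_{\le i},V,W)\nonumber\\
&\le\sum_iI(Y_i;Y_{>i}|Z_{\le i},V,W)\le Kh\Lambda(s).\label{eq:little}
\end{align}
The second step is data processing: given $(Z_{\le i},V,W)$, the variables $\tilde Y_i$ and $(\tilde Y_{>i},Z_{>i})$ are produced from $Y_i$ and $Y_{>i}$, respectively, with independent randomness. The last step is \eqref{eq:swap} and Lemma~\ref{lem:dtc}(a).

\emph{The modification is small.} Let $\mc F_i$ be generated by all the messages and $(Y_{\le i},Z_{\le i},\tilde Y_{\le i})$. Given $\mc F_{i-1}$, the law of $Y_i$ is $w_i=P_{Y|X}(\cdot|X_i)$. Denote the law of $\tilde Y_i$ given $\mc F_{i-1}$ by $\tilde w_i$. Let $p_i$ and $p_i'$ be the laws of $Y_i$ given $(Z_{<i},V,W)$ and $(Z_{<i},V)$. The vectors $w_i,p_i,p_i',p_iT,p_i'T$ all have entries at least $c$.

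When $Z_i=z$, we have $\pi_i(y)=p_i(y)T(z|y)/(p_iT)(z)$, and similarly for $\pi_i'$. Consequently the total variation distance satisfies
\[
\mathrm{TV}(\pi_i,\pi_i')\le\sum_{y\ne z}|\pi_i(y)-\pi_i'(y)|\le Kh\|p_i-p_i'\|_1 .
\]
Since $w_i\le Kp_i$ and the coupling is maximal,
\[
P[\tilde Y_i\ne Y_i|\mc F_{i-1}]\le K\sum_z(p_iT)(z)\,\mathrm{TV}(\pi_i,\pi_i')\big|_{Z_i=z}\le Kh\|p_i-p_i'\|_1 .
\]
For small $h_0$ this makes $\tilde w_i$ positive, and also $\|p_i-p_i'\|_1\le2\|p_iT-p_i'T\|_1$. With $e_i=d(p_iT,p_i'T)$ we obtain
\begin{align}\label{eq:chi}
\chi_i:=\chi^2(\tilde w_i\|w_i)\le Kh^2e_i .
\end{align}

We bound $\sum_ie_i$ by a standard argument for Bayesian prediction, found for example in \cite{HM}. Given $(Z_{<i},V,W)$, the mean of $\sqrt{(p_i'T)(Z_i)/(p_iT)(Z_i)}$ is $1-e_i/2\le e^{-e_i/2}$. The product of these square roots is $\sqrt{P(Z^n|V)/P(Z^n|V,W)}$, which is at least $e^{-B/2}$. Hence $\E\exp(\frac12\sum_ie_i)\le e^{B/2}$. For small $h_0$ and $c_1$, Jensen's inequality and \eqref{eq:chi} give
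\begin{align}\label{eq:mgf}
\E\exp\Big(\sum_i\chi_i\Big)\le e^{Kh^2B}\le e^{\ell/2}.
\end{align}

\emph{The message can still be decoded.} Suppose $s\le t_j<u$. From $Y^n$ one can simulate the output of user $j$ and apply $g_j$. Apply this same procedure to $\tilde Y^n$, and let $\phi\in[0,1]$ be its error probability given the messages and $\tilde Y^n$. Put $\Pi=\prod_iw_i(\tilde Y_i)/\tilde w_i(\tilde Y_i)$.

Under the measure $\Pi\,dP$, the messages and $\tilde Y^n$ have the original joint law of the messages and $Y^n$. So $\E[\Pi\phi]\le e^{-\ell}$. Also $\E[\tilde w_i(\tilde Y_i)/w_i(\tilde Y_i)|\mc F_{i-1}]=1+\chi_i$, so $\E[\Pi^{-1}e^{-\sum\chi_i}]\le1$. H\"older's inequality and \eqref{eq:mgf} yield
\[
\E\phi\le\E\phi^{1/3}\le\Big(\E[\Pi\phi]\;\E\big[\Pi^{-1}e^{-\sum\chi_i}\big]\;\E\big[e^{\sum\chi_i}\big]\Big)^{1/3}\le e^{-\ell/6}.
\]
Fano's inequality, applied to each such user, gives $H(W|\tilde Y^n)\le3e^{-\ell/12}B$.

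\emph{Conclusion.} Combine this bound with \eqref{eq:little} and with Lemma~\ref{lem:dtc}(c) on the interval $[u,u+h]$:
\[
(1-e^{-\mu h})\big(B-\Lambda(u)\big)\le H(W|Z^n,V)\le3|b|^{-7/12}B+Kh\Lambda(s).
\]
We have $1-e^{-\mu h}\ge ch\ge c|b|^{-1/2}$. For large $|b|$, the first term on the right can therefore be absorbed on the left. Dividing by $h$ proves the lemma.
\end{IEEEproof}

\subsubsection{Lower bound in Theorem~\ref{thm:gap}}
First assume $7\log|b|\le\ell\le c_0|b|$, with $c_0\le1$ a small constant. Put $\tau=c_1\ell/96$, which exceeds $1$ when $|b|$ is large. Consider the dyadic intervals $F=[i2^{-m}h_0,(i+1)2^{-m}h_0)$ with $i\in\mathbb Z$ and $m\ge0$. Write $|F|$ for the length of $F$, and $3F$ and $5F$ for its concentric dilates.

Call $F$ \emph{heavy} if $|F|^2\beta(F)\ge\tau$. There are finitely many heavy intervals, and the parent of a heavy interval is heavy. For small $c_0$, at least one interval of length $h_0$ is heavy. Call a heavy $F$ \emph{terminal} if $5F$ contains no shorter heavy interval. We claim that
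\begin{align}\label{eq:chain}
\Psi(b,\ell)\le K\sum_{F\text{ heavy}}\frac\ell{|F|}\le K\sum_{F\text{ terminal}}\frac\ell{|F|}\le K\int_{-\infty}^2\Lambda(t)\,dt .
\end{align}

For the first inequality, group the users by the maximal non-heavy intervals containing them. The group in $F$ costs at most $(\tau+\sqrt{\tau\ell})/|F|\le2\ell/|F|$. Each such $F$ is either half of a heavy interval or one of at most $1+1/h_0$ intervals of length $h_0$. The latter can all be charged to one heavy interval of length $h_0$.

For the second, start from a heavy $F$ and repeatedly pass to a shorter heavy interval within the fivefold dilate of the current one. This ends at a terminal $F'$ with $|F'|\le|F|$ whose left end point is within $6|F|$ of that of $F$. A given $F'$ is reached from at most $13$ intervals of each length. Their total contribution is at most $26\ell/|F'|$.

For the third, let $F=[x,x+|F|)$ be terminal. None of the six half-length intervals in $3F$ is heavy, so $\beta(3F)\le24\tau/|F|^2$. For $s\in(x-|F|,x)$ and $u=s+2|F|$, we have $F\subset[s,u)\subset3F$. Hence $(u-s)^2\beta([s,u))\le c_1\ell$. Heaviness gives $0\le x\le1$ and $|F|\ge|b|^{-1/2}$, so Lemma~\ref{lem:window} applies. Integrating it over $s$ gives
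\[
\frac\tau{|F|}\le|F|\,\beta(F)\le K\int_{3F}\Lambda(t)\,dt .
\]
If $F'$ is shorter than $F$ and $3F'$ meets $3F$, then $F'\subset5F$. Thus terminal intervals of different lengths have disjoint triples, and each point lies in at most three triples of terminal intervals. Summing proves \eqref{eq:chain}.

By \eqref{eq:int} and \eqref{eq:chain}, $|\sigma|\ge c\Psi$. In \eqref{eq:slack}, use the transfer rule to move all of $\sigma$ to user $k$, and then to distribute it in proportion to $b$. This gives
\[
\big(1-3\sqrt\epsilon+c\Psi/|b|\big)\,b\in n\mc R,\qquad\text{so}\qquad
n-N(b)\ge\frac{N(b)}{|b|}\big(c\Psi-3\sqrt\epsilon\,|b|\big).
\]
Here $N(b)/|b|\ge1/\log q$, $\sqrt\epsilon\,|b|\le1$, and $\Psi\ge\sqrt{\ell|b|}\ge\ell$. For large $|b|$ we obtain $n-N(b)\ge c(\Psi+\ell)$.

Now let $\ell>c_0|b|$. The code also meets the error requirement $e^{-c_0|b|}$, so the first case gives $n-N(b)\ge c|b|$. Positivity of the channel and \eqref{eq:two} give $n\ge c\ell$, hence $n-N(b)\ge c\ell-K|b|$. Together these imply $n-N(b)\ge c\ell$. Taking a single group shows that $\Psi\le|b|+\sqrt{\ell|b|}\le K\ell$, which completes the lower bound.\hfill$\blacksquare$

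\subsection{Achievability}
Fix a chain $U_{k+1},\dots,U_1$ and a set $J$ of users, called \emph{anchors}. For $j\in J$, let $j^+$ be the next element of $J\cup\{k+1\}$, and put
\[
I_j=I(U_j;Y_j|U_{j^+}),\qquad v_j=\E D_f(P_{Y_j|U_j}\|P_{Y_j|U_{j^+}}).
\]
The chain rule and degradedness give
\begin{align}\label{eq:merge}
I_j\ge\sum_{j\le i<j^+}I(U_i;Y_i|U_{i+1}).
\end{align}

\begin{lemma}\label{lem:code}
Suppose that message lengths $B_j$, numbers $\ell_j>0$ and nonnegative integers $n_0,m_j$, for $j\in J$, satisfy
\begin{align}
\sum_{i\ge j}b_i&\le\sum_{i\in J,\ i\ge j}B_i&&\text{for all users }j,\label{eq:hall}\\
m_jd_j/4&\ge B_j-n_0I_j+4\sqrt{n_0v_j\ell_j}+4\ell_j&&\text{for all }j\in J.\label{eq:tail}
\end{align}
Then there is an $(n_0+\sum_jm_j,\ b,\ \sum_je^{-\ell_j})$ code.
\end{lemma}

We prove the lemma in three steps and then choose the anchors.

\subsubsection{Codebook generation}
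Give each anchor $j$ a layer message of length $B_j$. Draw a superposition codebook of length $n_0$ in the usual way: for each codeword of layer $j^+$, draw $e^{B_j}$ satellites independently through $P_{U_j|U_{j^+}}$. Draw one input word through $P_{X|U_{\min J}}$ for each codeword of the last layer. Independently, for each value of layer message $j$, draw a tail of $m_j$ symbols, independent and uniform on two inputs attaining $d_j$.

\subsubsection{Encoding and decoding}
List the message bits from user $k$ to user $1$, and fill the layers in the same order. By \eqref{eq:hall}, the bits of user $i$ lie in layers $j\ge i$. Fill unused positions with random bits. Send the input word followed by the tails. User $i$ simulates the outputs of the anchors $j\ge i$ and decodes their layers successively, weakest first. Layer $j$ is decoded from the simulated $Y_j$ by maximizing the sum of the information densities of its satellite and its tail.

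\subsubsection{Error analysis}
Suppose that the earlier layers are supplied correctly, and let $\imath$ be this sum for the true message. Given the true codewords and the output, a fixed competitor scores at least $\imath$ with probability at most $e^{-\imath}$. The random coding union bound \cite{PPV} therefore bounds the error probability of layer $j$ by $\E\min\{1,e^{B_j-\imath}\}\le\E e^{\rho(B_j-\imath)}$, for $0\le\rho\le1/2$.

The inequality $z\log^2z\le(z-1)^2$ with $z=\sqrt x$ gives $x\log^2x\cdot\max\{1,x^{-1/2}\}\le8f(x)$. Together with $e^{-z}\le1-z+\frac{z^2}2\max\{1,e^{-z}\}$, this yields
\[
\E e^{-\rho\imath(U_j;Y_j|U_{j^+})}\le1-\rho I_j+4\rho^2v_j .
\]
By Lemma~\ref{lem:hell}(a), the error probability of layer $j$ is at most
\[
\exp\big\{\rho(B_j-n_0I_j-m_jd_j/4)+4\rho^2n_0v_j\big\}.
\]
For $\rho=\frac12\min\{1,\sqrt{\ell_j/(n_0v_j)}\}$, condition \eqref{eq:tail} makes this at most $e^{-\ell_j}$. Fix a codebook and padding bits for which the sum of the layer error probabilities is at most $\sum_je^{-\ell_j}$. This sum bounds the error probability of every user. Finally, fix each decoder's private randomness at its best value. This proves Lemma~\ref{lem:code}.\hfill$\blacksquare$

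\subsubsection{Proof of Theorem~\ref{thm:bounds}(a)}
Delete the users with $b_j=0$, so that $\sC(b)=\sC_k>0$. Put $n_0=\lceil(1-\delta)n\rceil$, and choose a chain with $b_j\le n_0I(U_j;Y_j|U_{j+1})$ for all $j$. For $g=0,1,\dots$, define
\[
D_g=2^gd_k,\qquad\delta_g=\eta\delta2^{-g/4},\qquad\Delta_g=\delta_gnD_g,\qquad\lambda_g=\delta_g^3nD_g=2^{g/4}\lambda_0,
\]
where $\eta\in(0,1/2]$ will depend only on $q$. By Lemma~\ref{lem:hell}(c), $\lambda_0\ge\eta^3\delta^3n\sC_k/(12q^2)$. We may assume $\lambda_0\ge1$, since otherwise \eqref{eq:cubic} is trivial for large $K$. As $d_k\le2$, this also gives $\delta n\ge2$.

Let class $g$ consist of the users with $D_g\le d_j<2D_g$. They are consecutive. If $a$ is the strongest of them, their total message length is at most $n\sC_a\le KnD_g$.

Scan each nonempty class from its weakest user to its strongest. Make the weakest user an anchor. Thereafter, make $j$ an anchor whenever $\sum_{j\le i<j^+}b_i>\Delta_g$, where $j^+$ is the anchor chosen last. The class then has $L_g\le K/\delta_g$ anchors. For each anchor set $B_j=\sum_{j\le i<j^+}b_i$, and add $\lfloor\Delta_g\rfloor$ to $B_j$ if $j$ is the weakest user of class $g$. This extra length covers the users between anchors, so \eqref{eq:hall} holds.

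By \eqref{eq:merge}, the sum of $(B_j-n_0I_j)_+$ over the anchors of class $g$ is at most $\Delta_g$. Data processing bounds each $v_j$ by the same quantity with $Y_a$ in place of $Y_j$. Lemma~\ref{lem:hell}(b) then shows that the $v_j$ in the class sum to at most $KD_g$.

Take $\ell_j=\lambda_g$ in class $g$, and take the least $m_j\ge0$ satisfying \eqref{eq:tail}. By the Cauchy--Schwarz inequality, the tails in class $g$ have total length at most
\[
L_g+\frac K{D_g}\Big(\Delta_g+\sqrt{L_gnD_g\lambda_g}+L_g\lambda_g\Big)\le K\delta_gn .
\]
Here we used $\lambda_g\ge1$ and $D_g\le2$ to absorb the first term, and $K$ does not depend on $\eta$. Choose $\eta$ so that the sum over all classes is at most $\delta n/2$. The blocklength is then at most $n$, and the error probability is at most
\[
\sum_gL_ge^{-\lambda_g}\le\frac K{\eta\delta}\sum_{g\ge0}2^{g/4}\exp\{-2^{g/4}\lambda_0\}\le\frac K{\eta\delta}e^{-\lambda_0}.
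\]
This proves \eqref{eq:cubic}.\hfill$\blacksquare$

\subsubsection{Upper bound in Theorem~\ref{thm:gap}}
Take a partition attaining \eqref{eq:Psi}, and put $n_0=\lceil N(b)\rceil$. Move the message lengths of each group to its weakest member. By the transfer rule, there is a chain such that
\[
n_0I(U_j;Y_j|U_{j+1})\ge e^{-Kh_G}B_G
\]
whenever $j$ is the weakest member of a group $G$.

Call $G$ large if $B_G\ge\ell$. The other groups have total message length $S\le\sum_G\sqrt{\ell B_G}\le\Psi$. Let $J$ consist of user $k$ and the weakest members of the large groups. Assign $B_G$ to the anchor of each large group, and assign a further $S$ to anchor $k$. Then \eqref{eq:hall} holds, and \eqref{eq:merge} gives
\[
\sum_{j\in J}(B_j-n_0I_j)_+\le K\sum_Gh_GB_G+S\le K\Psi .
\]

All output probabilities are at least $c$. So $D_f(p\|p')\le K\|p-p'\|_1^2$ for the laws involved, and Pinsker's inequality gives $v_j\le KI_j$. Moreover, for all $x\ge0$,
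\[
B_j-x+K\sqrt{x\ell}\le(B_j-x)_++K\sqrt{B_j\ell}+K^2\ell/4 .
\]
Since $d_j\ge c$, condition \eqref{eq:tail} with $\ell_j=2\ell$ can be met with
\[
m_j\le K\big[(B_j-n_0I_j)_++\sqrt{B_j\ell}+\ell\big].
\]
For a large group, $\ell\le\sqrt{\ell B_G}$. Also $\sqrt{S\ell}\le S+\ell$. Hence $\sum_jm_j\le K(\Psi+\ell)$. Finally, $|J|\le1+|b|/\ell\le e^\ell$, so the error probability is at most $|J|e^{-2\ell}\le\epsilon$.\hfill$\blacksquare$

\end{document}
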